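# The maximal angle between two convex cones: a short proof of the minimax distance theorem

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $P$ and $Q$ be nontrivial closed convex cones in a Euclidean space. Seeger and Sossa (TOP 24:44–65, 2016) showed that the maximal angle between $P$ and $Q$ can be found by minimizing, over the unit sphere, the larger of the distances to $P$ and to $-Q$. They also showed that, unless both cones are the same ray, the solutions of either problem determine those of the other. We derive the whole theorem from one application of the Cauchy–Schwarz inequality and its equality case. Neither a multiplier rule nor the theory of critical pairs is needed. The argument extends to nonzero closed cones that are not convex. The formula for the angle, written with a supremum and an infimum, holds for arbitrary nonzero cones in any real inner product space.

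**Keywords** Maximal angle · Convex cone · Antipodal pair · Metric projection · Minimax problem

**Mathematics Subject Classification** 52A40 · 90C26 · 90C47

## 1 Introduction

This note concerns the link between two nonconvex optimization problems attached to a pair of cones, one about angles and the other about distances. Throughout, $\mathbb X$ is a Euclidean space with $\dim \mathbb X\ge 2$, inner product $\langle\cdot,\cdot\rangle$ and unit sphere $S_{\mathbb X}$. A cone is a nonempty set stable under multiplication by nonnegative scalars. We write $\mathcal C(\mathbb X)$ for the family of closed convex cones other than $\{0\}$ and $\mathbb X$, and $\Pi_K(z)$ for the point of $K\in\mathcal C(\mathbb X)$ nearest to $z$.

**Definition 1.1** For $P,Q\in\mathcal C(\mathbb X)$, put

$$
\Theta(P,Q):=\max_{u\in P\cap S_{\mathbb X},\ v\in Q\cap S_{\mathbb X}}\arccos\langle u,v\rangle, \tag{1}
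$$

$$
\chi(P,Q):=\min_{z\in S_{\mathbb X}}\ \max\{\operatorname{dist}(z,P),\operatorname{dist}(z,-Q)\}. \tag{2}
$$

The solution sets of (1) and (2) are denoted by $\mathcal A(P,Q)$ and $\mathcal R(P,Q)$. One calls $\Theta(P,Q)$ the *maximal angle* of $(P,Q)$, and the elements of $\mathcal A(P,Q)$ its *antipodal pairs*.

The case $P=Q$ was studied first. Iusem and Seeger (2005) investigated the antipodal pairs of a single cone, and then related its maximal angle to metric measures of pointedness, see Iusem and Seeger (2008a, b). For two cones, Kruger and Thao (2013, Theorem 2) compare the extremal values of $\langle u,v\rangle$, $\|u+v\|$ and $\|u-v\|$ in the setting of normal cones. Duality questions are treated by Bauschke et al. (2021), and computational ones by Orlitzky (2020) and de Oliveira et al. (2023).

The general theory for a pair of cones is due to Seeger and Sossa (2016). Their paper contains several theorems. We take as the main one their Theorem 3.2, which asserts the equivalence of (1) and (2) and is restated in full as Theorem 2.1 below.

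Theirs is the only proof of the complete statement that we know of. After setting aside two degenerate cases, it takes a solution of (2) and uses the fact that the two distances agree there. It then applies a multiplier rule to the nonsmooth cost function, determines three multipliers, and compares two right triangles. For the converse it relies on the optimality conditions for (1) and on their translation into projection identities (Propositions 1.3 and 3.1 of that paper).

Our proof works with the lengths of the two projections rather than with the two distances. The sum of these lengths is an inner product $\langle z,u-v\rangle$, and the Cauchy–Schwarz inequality applied to it replaces all the steps just listed. The note has two parts:

- Section 2 gives the proof, which is self-contained.
- Section 3 shows that convexity can be dropped, and that the formula for the angle needs neither closedness nor finite dimension.

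### 1.1 Two illustrations

*Example 1.2* By homogeneity, $\chi(P,Q)$ is the largest constant $c$ such that

$$
c\,\|x\|\le\max\{\operatorname{dist}(x,P),\operatorname{dist}(x,-Q)\}\qquad\text{for all }x\in\mathbb X .
$$

When $P\cap -Q=\{0\}$, this is an error bound for the system $x\in P$, $-x\in Q$. Theorem 2.1 says that the best constant is $\cos[\Theta(P,Q)/2]$ and, unless $P$ and $Q$ are the same ray, describes the vectors that attain it.

*Example 1.3* Let $P=Q=\mathbb R^n_+$ with $n\ge2$. The maximal angle is $\pi/2$, and the antipodal pairs are the pairs of nonnegative unit vectors with disjoint supports. Split a unit vector as $z=z^+-z^-$ into its positive and negative parts. Its cost in (2) is $\max\{\|z^-\|,\|z^+\|\}$, which is least when both parts have length $1/\sqrt2$. Normalizing the two parts then gives an antipodal pair. For general cones, $\Pi_P(z)$ and $\Pi_Q(-z)$ take the place of $z^+$ and $z^-$.

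## 2 Equivalence of the angle problem and the distance problem

We need one classical property of projections, which is part of the decomposition theorem of Moreau (1962). Let $p$ be a point of a cone $K$ nearest to a unit vector $z$. The quadratic $t\mapsto\|z-tp\|^2$ attains its minimum over $t\geq 0$ at $t=1$, and therefore

$$
\langle z,p\rangle=\|p\|^2,\qquad \operatorname{dist}(z,K)^2=1-\|p\|^2. \tag{3}
$$

**Theorem 2.1** (Seeger and Sossa 2016) *For all $P,Q\in\mathcal C(\mathbb X)$,*

$$
\Theta(P,Q)=2\arccos[\chi(P,Q)]. \tag{4}
$$

*If $P$ and $Q$ are not the same ray, then*

$$
f(u,v):=\frac{u-v}{\|u-v\|},\qquad g(z):=\left(\frac{\Pi_P(z)}{\|\Pi_P(z)\|},\ \frac{\Pi_Q(-z)}{\|\Pi_Q(-z)\|}\right)
$$

*define mutually inverse bijections between $\mathcal A(P,Q)$ and $\mathcal R(P,Q)$. In particular,*

$$
\mathcal R(P,Q)=f(\mathcal A(P,Q)),\qquad \mathcal A(P,Q)=g(\mathcal R(P,Q)). \tag{5}
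$$

*Proof* Put $s:=\sin[\Theta(P,Q)/2]$. Unit vectors forming an angle $\theta$ lie at distance $2\sin(\theta/2)$. Hence unit vectors $u\in P$ and $v\in Q$ satisfy $\|u-v\|\le 2s$, with equality exactly when $(u,v)$ is antipodal. For $z\in S_{\mathbb X}$, put

$$
a(z):=\|\Pi_P(z)\|,\qquad b(z):=\|\Pi_Q(-z)\|,\qquad m(z):=\min\{a(z),b(z)\}.
$$

By (3), the cost of $z$ in (2) is $\sqrt{1-m(z)^2}$. So (2) amounts to maximizing $m$.

*Step 1: the inequality.* If $m(z)>0$ and $(u,v)=g(z)$, then (3) and the Cauchy–Schwarz inequality give

$$
2m(z)\ \le\ a(z)+b(z)\ =\ \langle z,u-v\rangle\ \le\ \|u-v\|\ \le\ 2s. \tag{6}
$$

Thus $0\le m\le s$ on the whole sphere. The case $s=0$ occurs exactly when $P$ and $Q$ are the same ray. Then $m\equiv0$, so $\chi(P,Q)=1$ and (4) holds. Assume from now on that $s>0$.

*Step 2: attainment.* Take any $(u,v)\in\mathcal A(P,Q)$, a set that is nonempty by compactness. Let $z=f(u,v)=(u-v)/(2s)$. The numbers $\langle z,u\rangle$ and $\langle -z,v\rangle$ have sum $2s$, and they are equal because $\|u\|=\|v\|$. So both equal $s$, and

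$$
\|z-su\|^2=\|-z-sv\|^2=1-s^2 .
$$

As $su\in P$ and $sv\in Q$, (3) gives $a(z)\ge s$ and $b(z)\ge s$. By (6), $a(z)=b(z)=s$. Hence $\max m=s$, which proves (4), and $z\in\mathcal R(P,Q)$. Moreover, $su$ and $sv$ attain the two distances, so

$$
\Pi_P(z)=su,\qquad \Pi_Q(-z)=sv, \tag{7}
$$

and $g(z)=(u,v)$.

*Step 3: the equality case.* Take any $z\in\mathcal R(P,Q)$. Then $m(z)=s>0$, so $(u,v)=g(z)$ is defined and equality holds throughout (6). From $\|u-v\|=2s$ we get $(u,v)\in\mathcal A(P,Q)$. From $\langle z,u-v\rangle=\|u-v\|$ we get $z=f(u,v)$. $\square$

*Remark 2.2* The maps $f$ and $g$, and the idea of testing (2) at $f(u,v)$, come from Seeger and Sossa (2016). So does (7), which they deduce from optimality conditions and which is forced here by (6). The equality of the two distances at a solution of (2) is the starting point of their argument. Here it is a by-product, namely equality in the first inequality of (6). The picture behind both proofs is the familiar one: to be as close as possible to two sets at once, one goes to the midpoint of a shortest arc between them.

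## 3 Beyond convexity and finite dimension

Convexity entered Section 2 only through the uniqueness of nearest points. At the solutions of (2), uniqueness follows from (6) itself.

**Proposition 3.1** *Let $P,Q\subseteq\mathbb X$ be nonzero closed cones, not necessarily convex. Then (4) holds. Suppose also that $P$ and $Q$ are not the same ray. Then, for each $z\in\mathcal R(P,Q)$, the point of $P$ nearest to $z$ and the point of $Q$ nearest to $-z$ are unique, and the remaining conclusions of Theorem 2.1 hold.*

*Proof* Let $\Pi_P(z)$ and $\Pi_Q(-z)$ denote arbitrarily chosen nearest points. The identities (3) hold for every choice, so $a$, $b$ and $m$ do not depend on it. Steps 1–3 remain valid, except possibly for the last sentence of Step 2, which Step 3 does not use. In particular, (4) holds.

Let $s>0$ and $z\in\mathcal R(P,Q)$. Equality in (6) gives $a(z)=b(z)=s$ and $u-v=2sz$ for $(u,v)=g(z)$. Hence

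$$
\Pi_P(z)-\Pi_Q(-z)=2s^2z
$$

for every choice of the two nearest points. Varying one of them while fixing the other shows that each is unique. This justifies the last sentence of Step 2 as well. $\square$

Without closedness or finite dimension, the two problems may have no solutions. Their values are still linked, because every nonzero cone is a union of rays.

**Proposition 3.2** *Let $P,Q$ be nonzero cones in a real inner product space. Define $\Theta(P,Q)$ with a supremum in (1) and $\chi(P,Q)$ with an infimum in (2). Then (4) holds.*

*Proof* For a unit vector $u$, the ray $\mathbb R_+u$ has a unique point nearest to $z$, namely $\max\{0,\langle z,u\rangle\}\,u$. Also, two rays have an antipodal pair, formed by their unit generators. The proof of Theorem 2.1 therefore applies to two rays and gives

$$
\chi(\mathbb R_+u,\mathbb R_+v)=\cos\left(\tfrac12\arccos\langle u,v\rangle\right).
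$$

Now let $u$ and $v$ range independently over the unit vectors of $P$ and $Q$. For every $z$,

$$
\max\{\operatorname{dist}(z,P),\operatorname{dist}(z,-Q)\}=\inf_{u,v}\ \max\{\operatorname{dist}(z,\mathbb R_+u),\operatorname{dist}(z,-\mathbb R_+v)\}.
$$

Take the infimum over unit vectors $z$ and exchange the two infima. Since $\theta\mapsto\cos(\theta/2)$ is continuous and decreasing on $[0,\pi]$,

$$
\chi(P,Q)=\inf_{u,v}\cos\left(\tfrac12\arccos\langle u,v\rangle\right)=\cos[\Theta(P,Q)/2].\qquad\square
$$
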